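# Exact Worst-Case Accuracy of the Regularized Proximal Step with Observed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularization method of Djafari Rouhani and Moradi defines each iterate by an implicit equation, and requires errors that are negligible compared with the regularization parameter $t$. We ask how accurately this equation can be solved from $N$ inexact resolvent evaluations. We assume that the Hilbert space is infinite dimensional, the method is deterministic, the solution lies within a known distance of the anchor, and each error is observed once it has been made. For all step sizes and all error tolerances, we determine the least worst-case error exactly. It is given by a scalar recursion for maximal monotone operators, and by a finite-dimensional extremal problem for subdifferentials. Suppose that all evaluations use the step size of the equation and a common tolerance $\varepsilon$, and let $t\to0$. For maximal monotone operators, the least error tends to zero if and only if $Nt\to\infty$ and $\varepsilon=o(\sqrt t)$. For subdifferentials, it does so if and only if $N\sqrt t\to\infty$ and $\varepsilon=o(\min\{\sqrt t,t\sqrt N\})$. If the errors are not observed, the original condition $\varepsilon=o(t)$ is necessary, however large $N$ is.

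**Keywords** Maximal monotone operator · Inexact proximal point algorithm · Resolvent operator · Tikhonov regularization · Lower complexity bound

**Mathematics Subject Classification** 47J25 · 47H05 · 90C25 · 90C60

## 1 Introduction

Since the work of Rockafellar [1], the proximal point algorithm has been studied together with the errors made in evaluating the resolvent. Xu [2] obtained strong convergence by regularizing the algorithm, and Boikanyo and Morosanu [3] asked for a strongly convergent version with bounded step sizes and errors tending to zero. Djafari Rouhani and Moradi [4] responded with an implicit scheme, whose errors $e_n$ and regularization parameters $t_n$ satisfy $\|e_n\|/t_n\to0$. Each of its iterates is the fixed point of a contraction with constant $1-t_n$, so it must itself be computed by many inexact resolvent evaluations. In this paper, we determine exactly how accurately a deterministic method can do this in an infinite-dimensional Hilbert space, when each evaluation returns a point of the graph of the operator. In that case the error is observed. We deduce how far the condition $\|e_n\|/t_n\to0$ can be relaxed if the regularized points are to be computed with vanishing worst-case error. With observed errors and enough evaluations, $t_n$ can be replaced by $\sqrt{t_n}$, and this is optimal. With unobserved errors, no relaxation is possible.

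Several exact complexity results are known for error-free evaluations. Taylor and Drori [5] and Drori and Taylor [6] found the least worst-case distance to the solution in smooth strongly convex minimization. Theirs is the work closest to ours, and Upadhyaya et al. [7] extended it to composite problems. Park and Ryu [8] found the optimal residual for a fixed resolvent of a monotone or strongly monotone operator. Jang, Das Gupta and Ryu [9], and then Grimmer and Wang [10], treated function values for proximal methods with varying step sizes. For inexact evaluations, the idea of exploiting the returned graph point is due to Solodov and Svaiter [11], and was combined with acceleration by Monteiro and Svaiter [12]. Barré, Taylor and Bach [13] computed tight guarantees for given inexact proximal methods and designed an optimized one. For inexact gradients, Devolder, Glineur and Nesterov [14] showed, up to constants, that acceleration forces errors to accumulate. To our knowledge, exactly matching bounds over all deterministic methods were not known for inexact resolvents with prescribed tolerances. Ours hold for arbitrary tolerances, and for step sizes that may lie on either side of the parameter of the resolvent being computed. The lower bounds use the resisting oracle principle of Nemirovsky and Yudin [15].

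## 2 Preliminaries

Throughout, $H$ is an infinite-dimensional real Hilbert space. For a maximal monotone operator $T$ on $H$, we write $G(T)$ for its graph, $J_c^T=(I+cT)^{-1}$ for its resolvent, and $F=T^{-1}(0)$. We use the following standard facts; see [16].

- Every monotone subset of $H\times H$ lies in the graph of a maximal monotone operator.
- The resolvent is nonexpansive and defined on all of $H$.
- If $F\ne\emptyset$, then $J_\lambda^Tu$ converges strongly to the projection $P_Fu$ as $\lambda\to\infty$.
- If $f$ is proper, convex and lower semicontinuous, then $\partial f$ is maximal monotone. Moreover, $f(x)+f^*(y)\ge\langle x,y\rangle$, with equality exactly when $y\in\partial f(x)$, or equivalently $x\in\partial f^*(y)$.

We also use the theorem of Fan, Glicksberg and Hoffman [17]: if finitely many real concave functions on a convex set are nowhere simultaneously positive, then some combination of them with nonnegative coefficients, not all zero, is nonpositive on that set.

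Djafari Rouhani and Moradi [4, Theorem 3.1] considered the scheme
$$v_n=J_{c_n}^T\big((1-t_n)v_n+t_nu+e_n\big),\qquad t_n\in\,]0,1[. \tag{1}$$
They proved that $v_n\to P_Fu$ if $F\neq\emptyset$, $t_n\to0$, $\liminf c_n>0$ and $\|e_n\|/t_n\to0$. Equation (1) is equivalent to $v_n=J^T_{c_n/t_n}(u+e_n/t_n)$. Thus one step of the scheme asks for an approximation of the resolvent with parameter $c_n/t_n$, when the available resolvent has parameter $c_n$.

We formulate this task as follows. Fix $u\in H$, numbers $\lambda,R>0$, step sizes $c_1,\dots,c_N>0$ and tolerances $\varepsilon_1,\dots,\varepsilon_N\ge0$. The operator $T$ is unknown, and the point
$$v:=J_\lambda^Tu$$
satisfies $\|v-u\|\le R$. For $k=1,\dots,N$, a *method* chooses $w_k\in H$ and receives an *answer*
$$(x_k,y_k)\in G(T),\qquad e_k:=x_k+c_ky_k-w_k,\qquad \|e_k\|\le\varepsilon_k. \tag{2}$$
Equivalently, it receives both $x_k=J^T_{c_k}(w_k+e_k)$ and $e_k$. This is the situation when an inner solver is stopped by a residual test, as in criterion (A′) of [1]. Finally, the method returns a point $z\in H$. The points $w_k$ and $z$ may be arbitrary deterministic functions of the earlier answers.

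The worst-case error of a method is the supremum of $\|z-v\|$ over all such operators and all answers satisfying (2). We denote its infimum over all methods by $E_{\rm mon}$. If $T$ is restricted to subdifferentials of proper, convex and lower semicontinuous functions, we denote it by $E_{\rm cvx}$. Our results are expressed through
$$q_k:=\min\{c_k/\lambda,\ \lambda/c_k\}\in\,]0,1],\qquad \sigma_k:=\varepsilon_k\min\{1,\ \lambda/c_k\}.$$

Replacing $T$ by $\lambda T(\cdot+u)$ and $c_k$ by $c_k/\lambda$ preserves both classes of operators and the errors in (2). In the proofs and methods of Section 3, we therefore take $u=0$ and $\lambda=1$. Then $v$ is characterized by $(v,-v)\in G(T)$. For $\mathcal D\subset H\times H$ and $p\in H$, we write
$$\mathcal D^p:=\{(x-p,\,y+p):(x,y)\in\mathcal D\}.$$

## 3 Main Results

### 3.1 Maximal Monotone Operators

Our first theorem gives $E_{\rm mon}$ by a recursion, together with a method that attains it.

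**Theorem 3.1** *Let $R_0=R$ and, for $1\le k\le N$, let*
$$R_k:=\max\Big\{r\in[0,R_{k-1}]:\ 2\sqrt{q_k}\,r\le(1-q_k)\sqrt{R_{k-1}^2-r^2}+\sigma_k\Big\}. \tag{3}$$
*Then the following statements hold:*

(i) *There is a method with worst-case error at most $R_N$.*

(ii) *For every method, there are a maximal monotone operator with $\|v-u\|=R$ and answers satisfying (2) for which $\|z-v\|\ge R_N$.*

*Hence $E_{\rm mon}=R_N$.*

*Proof* Put $b_k:=(R_{k-1}^2-R_k^2)^{1/2}$. If $b_k>0$, then the maximality of $R_k$ gives
$$\sigma_k=2\sqrt{q_k}\,R_k-(1-q_k)b_k. \tag{4}$$

(i) Let $z_0=0$. Given $z_{k-1}$ with $\|v-z_{k-1}\|\le R_{k-1}$, we construct $z_k$ with $\|v-z_k\|\le R_k$. The method returns $z_N$.

Choose $w_k=(1-c_k)z_{k-1}$. If $b_k=0$, take $z_k=z_{k-1}$. Otherwise, put
$$S=\tfrac12(x_k+y_k),\qquad M=\tfrac12(x_k-y_k)-z_{k-1},\qquad m=\|M\|.$$
Then $e_k=(1+c_k)S+(1-c_k)M$, so $(1+q_k)\|S\|\le(1-q_k)m+\sigma_k$. By monotonicity,
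$$0\le\langle x_k-v,y_k+v\rangle=\|S\|^2-\|v-z_{k-1}-M\|^2.$$
Together with (4), this yields
$$\|v-z_{k-1}-M\|\le\frac{(1-q_k)(m-b_k)+2\sqrt{q_k}\,R_k}{1+q_k}. \tag{5}$$
If $m\le b_k$, the right-hand side is at most $R_k$, and we take $z_k=z_{k-1}+M$.

If $m>b_k$, put $\xi=M/m$ and take $z_k=z_{k-1}+b_k\xi$. By the Cauchy–Schwarz inequality, the square of the right-hand side of (5) is at most $(m-b_k)^2+R_k^2$. We also have $\|v-z_{k-1}\|^2\le b_k^2+R_k^2$. With $h=v-z_k$, these two bounds read
$$\|h\|^2-2(m-b_k)\langle h,\xi\rangle\le R_k^2,\qquad \|h\|^2+2b_k\langle h,\xi\rangle\le R_k^2 .$$
Whatever the sign of $\langle h,\xi\rangle$, one of them gives $\|h\|\le R_k$.

(ii) Say that a finite set $\mathcal D\subset H\times H$ has *margin* $\Psi$ if it is monotone and $\langle x,y\rangle\ge\Psi$ for all $(x,y)\in\mathcal D$.

*Claim 1.* Let $q\in\,]0,1]$ and $b,r\ge0$, with $s:=2\sqrt q\,r-(1-q)b\ge0$. Let $\mathcal D$ have margin $b^2+r^2$. Let $w\in H$, and let $\xi$ be a unit vector orthogonal to $w$ and to both components of every pair in $\mathcal D$. Then there is a pair $(x,y)$ with $x+qy=w-s\xi$ such that $(\mathcal D\cup\{(x,y)\})^{b\xi}$ has margin $r^2$.

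By orthogonality, $\mathcal D^{b\xi}$ has margin $r^2$. It remains monotone when we add the auxiliary pair $(-\sqrt q\,r\xi,\,-r\xi/\sqrt q)$, because for $(x_i,y_i)\in\mathcal D$,
$$\big\langle x_i+(\sqrt q\,r-b)\xi,\ y_i+(b+r/\sqrt q)\xi\big\rangle\ge b^2+r^2+(\sqrt q\,r-b)(b+r/\sqrt q)=\frac{rs}{\sqrt q}\ge0 .$$
A maximal monotone extension of the enlarged set contains a pair $(x',y')$ with $x'+qy'=w-2\sqrt q\,r\xi$. Comparing it with the auxiliary pair, we get
$$0\le\langle x',y'\rangle+\frac r{\sqrt q}\langle x'+qy',\xi\rangle+r^2=\langle x',y'\rangle-r^2 .$$
The pair $(x,y)=(x'+b\xi,\,y'-b\xi)$ proves the claim.

Now fix a method. We construct its answers, and orthonormal vectors $\xi_1,\dots,\xi_N$, so that the following holds: if $\mathcal D_k$ is the set of the first $k$ answers and $p_k=\sum_{j\le k}b_j\xi_j$, then $\mathcal D_k^{p_k}$ has margin $R_k^2$. This is vacuous for $k=0$.

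When $w_k$ has been chosen, take a unit vector $\xi_k$ orthogonal to $w_k$, to the earlier $\xi_j$, and to the components of all earlier answers. The shift by $p_{k-1}$ replaces $w_k$ in (2) by $w=w_k-(1-c_k)p_{k-1}$. If $c_k\le1$, apply Claim 1 to $\mathcal D_{k-1}^{p_{k-1}}$ with $(q,b,r,\xi)=(q_k,b_k,R_k,\xi_k)$, and shift back. By (3) and (4), we have $0\le s\le\sigma_k$, so the error is admissible.

If $c_k>1$, we use the involution $(x,y)\mapsto(-y,-x)$. It preserves margins and commutes with all shifts. It also turns the condition $\|x+c_ky-w\|\le\varepsilon_k$ into $\|x+q_ky+w/c_k\|\le\sigma_k$. We apply the involution, use Claim 1 with $-w/c_k$ in place of $w$, and transform back.

Finally, let $z$ be the output. Choose a unit vector $\xi$ orthogonal to $z$, to all $\xi_k$, and to the components of all answers. Put $v=p_N+R_N\xi$. For every $k$,
$$\langle x_k-v,y_k+v\rangle=\langle x_k-p_N,y_k+p_N\rangle-R_N^2\ge0 .$$
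Hence $\mathcal D_N\cup\{(v,-v)\}$ lies in the graph of a maximal monotone operator. All the answers are valid for this operator, $\|v\|=R$, and $\|z-v\|\ge R_N$. $\square$

**Remark 3.1** If $2\sqrt{q_k}R_{k-1}\le\sigma_k$, then $R_k=R_{k-1}$, and the $k$th evaluation is useless in the worst case. Otherwise, solving (4) gives
$$R_k=\frac{(1-q_k)\sqrt{(1+q_k)^2R_{k-1}^2-\sigma_k^2}+2\sigma_k\sqrt{q_k}}{(1+q_k)^2}.$$
The optimal method is a Peaceman–Rachford iteration [18] for $0\in x+Tx$, in which the $k$th displacement is truncated to length $b_k$.

### 3.2 Subdifferentials

For subdifferentials we need a method with memory. Call $(a_k,\ell_k)_{k=1}^N$ *admissible* if, with $A_0=0$ and $A_k=a_1+\dots+a_k$,
$$a_k>0,\qquad \frac{a_k}{A_k}\le\ell_k\le1,\qquad D_k:=4q_k\ell_k-\frac{a_k(\ell_k-q_k)^2}{1+A_{k-1}}>0 .$$
Put $(\ell_k',\ell_k'')=(\ell_k,1)$ if $c_k\le1$, and $(\ell_k',\ell_k'')=(1,\ell_k)$ if $c_k>1$. Starting from $\bar x_0=\bar y_0=z_0=0$, consider the method
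$$
\begin{aligned}
w_k&=(1-\ell_k')\bar x_{k-1}+\ell_k'z_{k-1}+c_k\big((1-\ell_k'')\bar y_{k-1}-\ell_k''z_{k-1}\big),\\
\tilde x_k&=\bar x_{k-1}+\frac{x_k-\bar x_{k-1}}{\ell_k'},\qquad \tilde y_k=\bar y_{k-1}+\frac{y_k-\bar y_{k-1}}{\ell_k''},\\
\bar x_k&=\frac1{A_k}\sum_{j\le k}a_j\tilde x_j,\qquad \bar y_k=\frac1{A_k}\sum_{j\le k}a_j\tilde y_j,\qquad z_k=\frac{A_k(\bar x_k-\bar y_k)}{2(1+A_k)} .
\end{aligned}\tag{6}
$$
It extrapolates in $x$ after a short step and in $y$ after a long one. We bound its error by an estimate sequence argument, in the spirit of [5, 12].

**Theorem 3.2** *Let the parameters be admissible. Suppose that $T=\partial f$ with $f$ proper, convex and lower semicontinuous, or that $T$ is maximal monotone and all $\ell_k=1$. Then (6) satisfies*
$$(1+A_N)\|z_N-v\|^2\le\|v-u\|^2+\sum_{k=1}^N\frac{a_k\sigma_k^2}{D_k}. \tag{7}$$

*Proof* We first show that
$$\sum_{k=1}^Na_k\langle\tilde x_k-v,\tilde y_k+v\rangle\ge0. \tag{8}$$
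If all $\ell_k=1$, this follows from monotonicity. If $T=\partial f$, consider the nonnegative convex functions
$$g(x)=f(x)-f(v)+\langle v,x-v\rangle,\qquad h(y)=f^*(y)-f^*(-v)-\langle v,y+v\rangle .$$
They satisfy
$$y_k+v\in\partial g(x_k),\qquad x_k-v\in\partial h(y_k),\qquad g(x_k)+h(y_k)=\langle x_k-v,y_k+v\rangle .$$
Suppose that $c_k\le1$, and let $d=a_k/\ell_k\in[a_k,A_k]$. Then $A_k\bar x_k=(A_k-d)\bar x_{k-1}+dx_k$ and $\tilde y_k=y_k$. Convexity and the subgradient inequality give
$$
\begin{aligned}
A_kg(\bar x_k)&\le A_{k-1}g(\bar x_{k-1})+(d-a_k)\langle x_k-\bar x_{k-1},y_k+v\rangle+a_kg(x_k),\\
A_kh(\bar y_k)&\le A_{k-1}h(\bar y_{k-1})+a_kh(y_k).
\end{aligned}
$$
For $k=1$ the terms involving $\bar x_0$ and $\bar y_0$ are absent, and all the other terms are finite by induction. Since $a_k\tilde x_k=a_kx_k+(d-a_k)(x_k-\bar x_{k-1})$, adding the two inequalities gives
$$A_k\big(g(\bar x_k)+h(\bar y_k)\big)\le A_{k-1}\big(g(\bar x_{k-1})+h(\bar y_{k-1})\big)+a_k\langle\tilde x_k-v,\tilde y_k+v\rangle .$$
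For $c_k>1$, the same inequality follows by exchanging the roles of $g$ and $h$. Summing over $k$ proves (8).

Next, for $p\in H$, let
$$\Phi_k(p):=\|p\|^2+\sum_{j\le k}a_j\langle p-\tilde x_j,p+\tilde y_j\rangle=(1+A_k)\|p-z_k\|^2+m_k ,$$
where $m_k=\min\Phi_k$ and $m_0=0$. By (8), $\Phi_N(v)\le\|v\|^2$. It therefore suffices to show that $m_{k-1}-m_k\le a_k\sigma_k^2/D_k$. Put
$$S=\tfrac12(\tilde x_k+\tilde y_k),\qquad M=\tfrac12(\tilde x_k-\tilde y_k)-z_{k-1},\qquad \theta=\Big(\frac{1+A_{k-1}}{1+A_k}\Big)^{1/2}.$$
Since $\langle p-\tilde x_k,p+\tilde y_k\rangle=\|p-z_{k-1}-M\|^2-\|S\|^2$, minimization over $p$ gives
$$m_{k-1}-m_k=a_k\big(\|S\|^2-\theta^2\|M\|^2\big).$$
By (6), $e_k=\ell_k'(S+M)+c_k\ell_k''(S-M)$. Hence $\|\alpha S+\gamma M\|\le\sigma_k$, where $\alpha=\ell_k+q_k$ and $\gamma=\pm(\ell_k-q_k)$, with the plus sign when $c_k\le1$. Since $D_k=\alpha^2-\gamma^2/\theta^2$, we have
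$$D_k\big(\|S\|^2-\theta^2\|M\|^2\big)=\|\alpha S+\gamma M\|^2-\Big\|\frac\gamma\theta S+\alpha\theta M\Big\|^2\le\sigma_k^2 .$$
This proves (7). $\square$

The next theorem shows that no method improves on the infimum of these bounds.

**Theorem 3.3** *Let $U\ge0$ be defined by*
$$U^2:=\inf\ \frac1{1+A_N}\Big(R^2+\sum_{k=1}^N\frac{a_k\sigma_k^2}{D_k}\Big),$$
*where the infimum is over all admissible parameters. Let $P$ be the supremum of $\sqrt{\Psi_N}$ over all nonnegative numbers $\Psi_0$ and $b_k,\eta_k,\Psi_k$ $(1\le k\le N)$ such that*
$$
\begin{gathered}
\Psi_k\le\eta_k\big((1-q_k)b_k-q_k\eta_k+\sigma_k\big),\qquad b_k^2+b_k\eta_k\le\Psi_{k-1},\\
b_k^2+\Psi_k\le\Psi_{k-1},\qquad \sum_{j=1}^Nb_j^2+\Psi_N\le R^2 .
\end{gathered}\tag{9}
$$
*Then $E_{\rm cvx}=U=P$. The value is unchanged if $f$ is required to be a maximum of at most $N+1$ continuous affine functions.*

*Proof* Theorem 3.2 gives $E_{\rm cvx}\le U$. We prove that $P\le E_{\rm cvx}$ and $U\le P$.

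*Step 1: $P\le E_{\rm cvx}$.* Say that a finite set $\mathcal D=\{(x_i,y_i)\}$ has *convex margin* $\Psi$ if there are real numbers $f_i,f_i^*$ such that, for all $i,j$,
$$f_i+f_i^*=\langle x_i,y_i\rangle,\qquad f_i+f_j^*\ge\max\{\langle x_i,y_j\rangle,\Psi\}.$$
The involution $(x,y)\mapsto(-y,-x)$ preserves this property, as we see by exchanging $f_i$ and $f_i^*$.

*Claim 2.* Let $q\in\,]0,1]$ and $b,\eta,\sigma\ge0$. Let $\mathcal D$ have convex margin $\Psi\ge b^2+b\eta$, and let $w,\xi$ be as in Claim 1. Then there is a pair $(x,y)$ with $x+qy=w-\sigma\xi$ such that $(\mathcal D\cup\{(x,y)\})^{b\xi}$ has convex margin
$$\min\big\{\Psi-b^2,\ \eta((1-q)b-q\eta+\sigma)\big\}.$$

After adding a constant to all $f_i$ and subtracting it from all $f_i^*$, we may assume that $f_i\ge\Psi$ and $f_i^*\ge0$ for all $i$. Define
$$\varphi(x):=\max\Big\{\max_j\big(\langle x,y_j\rangle-f_j^*\big),\ (b+\eta)\big(b-\langle x,\xi\rangle\big)\Big\}, \tag{10}$$
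omitting the inner maximum if $\mathcal D$ is empty. At $x_i$, the inner maximum equals $f_i$ and is attained for $j=i$, while the last piece equals $b^2+b\eta\le f_i$. Thus $\varphi(x_i)=f_i$ and $y_i\in\partial\varphi(x_i)$. Also, $\varphi(b\xi)=0$.

Take $(x,y)\in G(\partial\varphi)$ with $x+qy=w-\sigma\xi$. The vector $y$ is a convex combination of the slopes in (10), so $\langle y,\xi\rangle\ge-(b+\eta)$. Therefore
$$b-\langle x,\xi\rangle\ge(1-q)b-q\eta+\sigma .$$
The set $(\mathcal D\cup\{(x,y)\})^{b\xi}$ lies in $G(\partial\psi)$, where $\psi=\varphi(\cdot+b\xi)+b\langle\cdot,\xi\rangle$. Since $\psi(0)=0$, we have $\psi^*\ge0$. Moreover,
$$\psi(x_i-b\xi)=f_i-b^2\ge\Psi-b^2,\qquad \psi(x-b\xi)\ge\eta\big(b-\langle x,\xi\rangle\big).$$
The values of $\psi$ and $\psi^*$ at the shifted pairs prove the claim.

Now fix a method and a solution of (9). Repeat the construction of the answers in the proof of Theorem 3.1(ii), using Claim 2 with $(q,b,\eta,\sigma)=(q_k,b_k,\eta_k,\sigma_k)$ in place of Claim 1. By (9) and induction, $\mathcal D_k^{p_k}$ has convex margin $\Psi_k$.

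Choose the final unit vector $\xi$ as in that proof, and put $r=\sqrt{\Psi_N}$. Form the function (10) for $\mathcal D_N^{p_N}$ with $b=r$ and $\eta=0$. The graph of its subdifferential contains $\mathcal D_N^{p_N}$. It also contains $(r\xi,-r\xi)$, since the last piece is active at $r\xi$. Hence
$$f:=\varphi(\cdot-p_N)-\langle p_N,\cdot\rangle$$
is a maximum of at most $N+1$ affine functions, all the answers are valid for $\partial f$, and $v=p_N+r\xi$. We have $\|v\|\le R$ by (9), and $\|z-v\|\ge r$.

*Step 2: $U\le P$.* Fix $r'>r>P$ and put $\Psi_N=r^2$. Consider the convex set of real variables $\Psi_0,\dots,\Psi_{N-1}$ and $s_k,\beta_k,\mu_k,\gamma_k$ satisfying $s_k,\beta_k,\gamma_k\ge0$ and $\mu_k^2\le\beta_k\gamma_k$. On this set, consider the concave functions
$$
\begin{gathered}
(1-q_k)\mu_k-q_k\gamma_k+\sigma_k\sqrt{\gamma_k}-s_k-\Psi_k,\qquad \Psi_{k-1}+s_k-\beta_k-\mu_k,\\
\Psi_{k-1}-\Psi_k-\beta_k,\qquad R^2-r^2-\sum_j\beta_j .
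\end{gathered}\tag{11}
$$

Suppose that all of them are positive at some point. Then $\Psi_{k-1}>\Psi_k>0$. Put $\eta_k=\sqrt{\gamma_k}$. Put $b_k=\mu_k/\eta_k$ if $\mu_k>0$, and $b_k=0$ otherwise. Then $b_k^2\le\beta_k$, and
$$\eta_k\big((1-q_k)b_k-q_k\eta_k+\sigma_k\big)\ge\Psi_k+s_k,\qquad b_k^2+b_k\eta_k\le\Psi_{k-1}+s_k .$$
Multiply $b_k$ and $\eta_k$ by $\theta_k=(\Psi_k/(\Psi_k+s_k))^{1/2}\le1$. Since $\theta_k\sigma_k\ge\theta_k^2\sigma_k$ and $\theta_k^2(\Psi_{k-1}+s_k)\le\Psi_{k-1}$, we obtain a solution of (9) with $\Psi_N=r^2$. This contradicts $r>P$.

By [17], there are nonnegative multipliers $d_k,\omega_k,\nu_k,\pi$, not all zero and listed in the order of (11), whose combination is nonpositive on the whole set. Put $A_0=0$ and $A_k=d_k+\nu_k$. The coefficient of the free variable $\Psi_{k-1}$ must vanish, so $\omega_k+\nu_k=A_{k-1}$. The coefficient of $s_k$ must be nonpositive, so
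$$a_k:=A_k-A_{k-1}=d_k-\omega_k\ge0 .$$
It follows that $a_k\le d_k\le A_k$ and $\pi+A_N>0$. Take $s_k=0$ and $(\beta_k,\mu_k,\gamma_k)=(b_k^2,b_k\eta_k,\eta_k^2)$, with arbitrary $b_k\in\mathbb R$ and $\eta_k\ge0$. We get
$$\pi R^2+\sum_kQ_k(b_k,\eta_k)\le(\pi+A_N)r^2, \tag{12}$$
where
$$Q_k(b,\eta)=(a_k-q_kd_k)b\eta-q_kd_k\eta^2+d_k\sigma_k\eta-(\pi+A_{k-1})b^2 .$$

Increasing $\pi$ does not increase $Q_k$. Hence (12), with $r'$ in place of $r$, holds for all $\pi$ in some open interval of positive numbers. For such $\pi$ and for $a_k>0$, put
$$\ell_k=\frac{a_k}{d_k}\in\Big[\frac{a_k}{A_k},1\Big],\qquad D_k(\pi)=4q_k\ell_k-\frac{a_k(\ell_k-q_k)^2}{\pi+A_{k-1}} .$$
Then
$$\max_bQ_k(b,\eta)=d_k\sigma_k\eta-\frac{d_k^2D_k(\pi)}{4a_k}\eta^2 .$$
By (12), this is bounded above for $\eta\ge0$, so $D_k(\pi)\ge0$ throughout the interval. The function $D_k(\pi)$ is either strictly increasing or equal to $4q_k^2$. It is therefore positive on the interval, and $\sup Q_k=a_k\sigma_k^2/D_k(\pi)$. For $a_k=0$, put $\ell_k=1$ and use $Q_k(0,0)=0$.

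Fix $\pi$ in the interval and divide all the multipliers by it. Then (12) gives
$$R^2+\sum_k\frac{a_k\sigma_k^2}{D_k}\le(1+A_N)\,r'^2 .$$
Replacing each vanishing $a_k$ by a small positive number produces admissible parameters, and changes both sides arbitrarily little. Thus $U\le r'$. Since $r'>P$ was arbitrary, $U\le P$. $\square$

**Remark 3.2** Suppose that $\sigma_k=0$ and $q_k=q$ for all $k$. In the variables $b_k$ and $q(b_k+\eta_k)$, the first two constraints of (9) then reduce to the main constraint of Drori and Taylor [6, Theorem 4]. They build one hard function in advance. Our construction retains only the answers given so far, and rebuilds the function at each step. This lets us pass between a function and its conjugate whenever the step size crosses $\lambda$.

## 4 Applications

We now return to one step of (1). Thus $\lambda=c/t$ with $t\in\,]0,1[$, and all $N\ge1$ evaluations have step size $c$ and tolerance $\varepsilon$. Then $q_k=t$ and $\sigma_k=\varepsilon$. In the statements about limits, $R$ is fixed, and $(c,t,N,\varepsilon)$ runs through a sequence $(c_n,t_n,N_n,\varepsilon_n)$ with $t_n\to0$.

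### 4.1 Applications to the Regularization Method

Let $E_{\rm hid}$ be defined like $E_{\rm mon}$, except that the method receives only $x_k$, so that $e_k$ is hidden. The next theorem compares the two situations.

**Theorem 4.1** *Let $\rho=(1-t)/(1+t)$. Then the following statements hold:*

(i) *We have*
$$\max\Big\{\rho^NR,\ \min\Big\{R,\frac{\varepsilon}{2\sqrt t}\Big\}\Big\}\le E_{\rm mon}\le\Big(\frac{R^2}{(1+2t)^N}+\frac{\varepsilon^2}{2t}\Big)^{1/2}.$$
*Hence $E_{\rm mon}\to0$ if and only if $N_nt_n\to\infty$ and $\varepsilon_n/\sqrt{t_n}\to0$.*

(ii) *For fixed $t$ and $\varepsilon$, the limit of $E_{\rm mon}$ as $N\to\infty$ is $\min\{R,\varepsilon/(2\sqrt t)\}$.*

(iii) *We have*
$$\max\big\{\rho^NR,\ \min\{R,\varepsilon/t\}\big\}\le E_{\rm hid}\le(1-t)^NR+\varepsilon/t .$$
*Hence $E_{\rm hid}\to0$ if and only if $N_nt_n\to\infty$ and $\varepsilon_n/t_n\to0$.*

*Proof* (i) Both $r=\rho R_{k-1}$ and $r=\min\{R_{k-1},\varepsilon/(2\sqrt t)\}$ satisfy the constraint in (3). This gives the lower bound. For the upper bound, use (7) with $\ell_k=1$ and $1+A_k=(1+2t)^k$, for which $D_k=4t-2t(1-t)^2\ge2t$.

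(ii) The sequence $(R_k)$ is nonincreasing, so $R_{k-1}^2-R_k^2\to0$. By (3), its limit is at most $\min\{R,\varepsilon/(2\sqrt t)\}$. The reverse inequality follows from (i).

(iii) Clearly $E_{\rm hid}\ge E_{\rm mon}\ge\rho^NR$. Let $r=\min\{R,\varepsilon/t\}$, let $\xi$ be a unit vector, and consider the two constant operators $T_\pm\equiv\pm r\xi/\lambda$. With the errors $e_k=\pm tr\xi$, both return $x_k=w_k$. Their regularized points are $u\mp r\xi$, so every output is at distance at least $r$ from one of them.

For the upper bound, take $x_0=u$ and $w_k=(1-t)x_{k-1}+tu$. Since $v=J_c^T((1-t)v+tu)$, nonexpansiveness gives $\|x_k-v\|\le(1-t)\|x_{k-1}-v\|+\varepsilon$. Iterating this inequality completes the proof. $\square$

### 4.2 Applications to Optimization

When $T=\partial f$, the point $v$ minimizes $f+\frac t{2c}\|\cdot-u\|^2$. Far fewer evaluations now suffice, but they must then be more accurate.

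**Theorem 4.2** *We have*
$$E_{\rm cvx}\ge\max\Big\{(1-\sqrt t)^NR,\ \min\Big\{R,\frac\varepsilon{2\sqrt t}\Big\},\ \frac12\min\Big\{R,\frac{\varepsilon}{t\sqrt N}\Big\}\Big\}$$
*and*
$$E_{\rm cvx}^2\le\frac{R^2}{\cosh^2(N\sqrt t/4)}+\frac{\varepsilon^2}{2t}+\frac{9\varepsilon^2}{Nt^2}.$$
*Hence $E_{\rm cvx}\to0$ if and only if*
$$N_n\sqrt{t_n}\to\infty,\qquad \frac{\varepsilon_n}{\sqrt{t_n}}\to0,\qquad \frac{\varepsilon_n}{t_n\sqrt{N_n}}\to0 . \tag{13}$$

*Proof* For the lower bound, we give three solutions of (9). In each of them $\Psi_0\le R^2$, so the last constraint follows by summing the third. The other constraints are checked by substitution.

(a) Take $\Psi_k=(1-\sqrt t)^{2k}R^2$, $b_k^2=\sqrt t\,\Psi_{k-1}$ and $\eta_k=(t^{-1/2}-1)b_k$.

(b) Take $\Psi_k=\min\{R^2,\varepsilon^2/(4t)\}$, $b_k=0$ and $\eta_k=\varepsilon/(2t)$.

(c) If $\Lambda:=\varepsilon/t>0$, take
$$\Psi_0=\min\Big\{R^2,\frac{\Lambda^2}{2N}\Big\},\qquad b_k=\frac{\Psi_{k-1}}\Lambda,\qquad \eta_k=\Lambda-b_k,\qquad \Psi_k=\Psi_{k-1}-b_k^2 .$$
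The first three constraints hold with equality, and $\Psi_N\ge\Psi_0-N\Psi_0^2/\Lambda^2\ge\Psi_0/2$.

For the upper bound, put $K=2/\sqrt t\ge2$, $m=\lceil N/2\rceil$ and $L=N-m$. Define
$$\tau_k=k/K\quad(0\le k\le m),\qquad \tau_{m+j}=\tau_m+\ln(1+j/K)\quad(1\le j\le L).$$
Then $0<\kappa_k:=\tau_k-\tau_{k-1}\le\sqrt t/2$. Let
$$A_k=\sinh^2\tau_k,\qquad \alpha_k=\frac{a_k}{1+A_{k-1}},\qquad \ell_k=\min\Big\{1,\frac{2t}{\alpha_k}\Big\}.$$
We have
$$a_k=\sinh\kappa_k\,\sinh(\tau_k+\tau_{k-1})\le2\sinh\kappa_k\,\sinh\tau_k\,\cosh\tau_{k-1}.$$
Thus $\alpha_ka_k\le4A_k\sinh^2\kappa_k\le8\kappa_k^2A_k\le2tA_k$, which gives $a_k/A_k\le\ell_k$. Next, $\alpha_k\le e^{2\kappa_k}-1\le4\kappa_k\le2$, so $\ell_k\ge t$ and
$$D_k\ge\ell_k(4t-\alpha_k\ell_k)\ge2t\ell_k .$$
The parameters are therefore admissible, and $1/D_k\le1/(2t)+\kappa_k/t^2$.

Since $\tau_N\ge N\sqrt t/4$, the upper bound follows from (7) once we show that $\sum_ka_k\kappa_k\le9(1+A_N)/N$. The first $m$ terms add up to $A_m/K\le e^{2\tau_m}/(4K)$. For $k=m+j$ with $j\ge1$, we have $a_k\le\kappa_k\sinh(2\tau_k)\le\kappa_ke^{2\tau_k}/2$ and $\kappa_k\le1/(K+j-1)$. Hence
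$$a_k\kappa_k\le\frac{e^{2\tau_m}}{2K^2}\Big(\frac{K+j}{K+j-1}\Big)^2\le\frac{9e^{2\tau_m}}{8K^2}.$$
Finally, $1+A_N\ge e^{2\tau_m}(K+L)^2/(4K^2)$, so
$$\frac{\sum_ka_k\kappa_k}{1+A_N}\le\frac{K+9L/2}{(K+L)^2}\le\frac{9}{2(K+L)}\le\frac9N .$$
The equivalence with (13) follows from the two bounds. $\square$

**Remark 4.1** Let $N_n=\lceil t_n^{-\gamma}\rceil$ with $1/2<\gamma\le1$. Then (13) holds exactly when $\varepsilon_n=o(t_n^{1-\gamma/2})$. The critical exponent thus decreases from $3/4$ to $1/2$ as more evaluations are allowed. The term $\varepsilon/(t\sqrt N)$ has the form of the classical bound for nonsmooth strongly convex problems [15]. A related link between inexactness and nonsmoothness is used in [14].

These estimates give a version of [4, Theorem 3.1(iii)] that tolerates larger errors, provided that they are observed.

**Corollary 4.1** *Suppose that $F\ne\emptyset$, $t_n\to0$ and $c_n/t_n\to\infty$. Let $z^{(n)}$ be the output of (6), in the original variables, for $\lambda=c_n/t_n$ after $N_n$ answers of the form (2) with step size $c_n$ and tolerance $\varepsilon_n$. Then $z^{(n)}$ converges strongly to $P_Fu$ in each of the following cases:*

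(i) *$N_nt_n\to\infty$, $\varepsilon_n/\sqrt{t_n}\to0$, and the parameters are those in the proof of Theorem 4.1(i).*

(ii) *$T=\partial f$, condition (13) holds, and the parameters are those in the proof of Theorem 4.2.*

*Proof* The points $J^T_{c_n/t_n}u$ converge to $P_Fu$, so they lie within some fixed distance $R$ of $u$. Neither choice of parameters depends on $R$. The upper bounds proved above therefore give $\|z^{(n)}-J^T_{c_n/t_n}u\|\to0$. $\square$

**Remark 4.2** The lower bounds of this section remain valid if the method chooses its step sizes adaptively in $]0,c]$, since then $q_k\le t$ and $\sigma_k=\varepsilon$. Indeed, the construction in Theorem 3.1(ii) does not need $q_k$ before step $k$, and $R_k$ is nondecreasing in $R_{k-1}$ and nonincreasing in $q_k$. A solution of (9) remains a solution when $q_k$ decreases. In Theorem 4.1(iii), we use the errors $e_k=\pm c_kr\xi/\lambda$.

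## 5 Conclusions

We determined the exact worst-case accuracy with which a deterministic method can compute the regularized proximal step in an infinite-dimensional Hilbert space, from resolvent evaluations with observed errors. The results cover all step sizes and tolerances, both for maximal monotone operators and for subdifferentials. For this task, the condition $\varepsilon_n=o(t_n)$ of [4] is optimal when the errors are hidden. When they are observed and enough evaluations are allowed, the optimal condition is $\varepsilon_n=o(\sqrt{t_n})$. Our necessity statements concern the worst-case approximation of the regularized points. The hard operator may depend on $n$, so they do not exclude convergence to $P_Fu$ for a fixed operator under weaker conditions. We have not determined the exact values for hidden errors, for randomized methods, or in a fixed finite dimension.
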